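\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\ts}{\bm{\theta}_\star}

\title{Why mix? Just shrink!\\ An elementary regret analysis of the C$^2$UCB bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bandit index tuner of Perera, Oetomo, Rubinstein and Borovica-Gajic owes its
safety guarantee to the $\tilde O(\sqrt T)$ regret bound of C$^2$UCB. The existing
proof has two separate parts: a self-normalised inequality for vector martingales,
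obtained from a $d$-dimensional Gaussian mixture, and a determinant inequality for
updates by several arms at once.

We give a complete proof that uses neither. When scores are processed one at a time,
a single scalar sum bounds both the estimation error and the amount of exploration.
The key step is to shrink the ridge prediction towards $1/2$ and use convexity of the
square. The proof lowers the constant $\sqrt{64}$ to $\sqrt8$ and covers every
regularisation parameter. One scalar Gaussian average extends it to structured
rewards with subgaussian noise. Two of the printed bounds need small corrections,
which we show to be necessary.
\end{abstract}

\section{Introduction}
A learner that tunes a live database pays for every poor choice, so its worst-case
behaviour matters. Perera et al.~\cite{perera} select indices with the C$^2$UCB bandit
of Qin, Chen and Zhu~\cite{qin}, and their main theorem bounds its regret. They also
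extend the bound to scores that are observed in several components.

The argument behind the theorem is spread over several papers. Its confidence
ellipsoid is imported from Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite{aps}. Its
bound on exploration treats each round as a block update of a determinant, a step that
was wrong in~\cite{qin} and was repaired in~\cite{oetomo,perera}. How much of this
machinery does the theorem need?

We show that both parts follow from the effect of one observation on ridge regression.
The only probabilistic inputs are Hoeffding's lemma and Ville's inequality. The paper
contributes the following.
\begin{itemize}
\item A self-contained proof of the regret bound, with no mixture of martingales and no
block determinant (Section~\ref{sec:proof}).
\item A statement covering all sufficiently large exploration boosts and all
$\lambda>0$ (Theorem~\ref{thm:main}). The printed theorem runs the algorithm with one
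confidence radius and states its bound with another. We prove the bound for each radius,
and show that the mismatched version is false (Appendix~\ref{app}).
\item The bound for structured rewards, with one misplaced factor corrected, by
changing a single step of the proof (Section~\ref{sec:structured}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
We keep the notation of~\cite{perera}. A prime denotes transposition,
$[k]=\{1,\dots,k\}$, and $\|\bm x\|_{\bm A}^2=\bm x'\bm A\bm x$. There are $k$ arms
and an unknown $\ts\in\mathbb R^d$ with $\|\ts\|_2\le S$. In round $t=1,2,\dots$ the
learner:
\begin{enumerate}
\item Sees contexts $\bm X_t=\{\bm x_t(i)\}_{i\in[k]}$ with $\|\bm x_t(i)\|_2\le1$, and
a class $\mathcal S_t$ of feasible \emph{super arms}, which are subsets of $[k]$ of size
at most $\ell\le k$. Both may depend on the past;
\item Plays some $s_t\in\mathcal S_t$; and
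\item Sees the \emph{scores} $r_t(i)$, $i\in s_t$. Taken in order of $i$, each has
conditional mean $r^\star_t(i)=\ts'\bm x_t(i)$ given everything before it.
\end{enumerate}
The last condition holds when the noise in different scores is independent. The
existing proof also needs it, in order to apply~\cite{aps}.

The expected reward of $s$ is $g(s,\bm r_t^\star,\bm X_t)$, for a known function $g$ of
the scores of the arms in $s$. We assume throughout that $g$ is monotonic and
$C$-Lipschitz, and that the learner has an $\alpha$-approximation oracle.

\begin{definition}
The function $g$ is \emph{monotonic} if it is non-decreasing in every score. It is
\emph{$C$-Lipschitz} if, for all $s$, $\bm X$ and $\bm r,\tilde{\bm r}\in\mathbb R^k$,
\[
|g(s,\bm r,\bm X)-g(s,\tilde{\bm r},\bm X)|
\le C\Big(\sum_{i\in s}(r(i)-\tilde r(i))^2\Big)^{1/2}.
\]
\end{definition}

In~\cite{perera} the sum runs over all arms. This is equivalent, because $g$ ignores
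scores outside $s$. (If it did not, rewards could hinge on scores that no learner can
observe.)

\begin{definition}
For $\alpha\in[0,1]$, an \emph{$\alpha$-approximation oracle} maps $\bm r$ to some
$\bar s\in\mathcal S_t$ with
$g(\bar s,\bm r,\bm X_t)\ge\alpha\max_{s\in\mathcal S_t}g(s,\bm r,\bm X_t)$. The
\emph{$\alpha$-regret} of round $t$ is
\[
\Reg_t^\alpha=\alpha\max_{s\in\mathcal S_t}g(s,\bm r^\star_t,\bm X_t)
-g(s_t,\bm r^\star_t,\bm X_t).
\]
\end{definition}

\section{The C$^2$UCB Bandit}
\textbf{The algorithm.}
Fix $\lambda>0$ and exploration boosts $\alpha_1\le\alpha_2\le\cdots$. C$^2$UCB
maintains
\[
\bm V_t=\lambda\bm I+\sum_{\tau\le t}\sum_{i\in s_\tau}\bm x_\tau(i)\bm x_\tau(i)',
\qquad
\bm b_t=\sum_{\tau\le t}\sum_{i\in s_\tau}r_\tau(i)\bm x_\tau(i).
\]
In round $t$ it computes $\hat{\bm\theta}_t=\bm V_{t-1}^{-1}\bm b_{t-1}$ and plays the
oracle's answer to the optimistic scores
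\[
\hat r_t(i)=\hat{\bm\theta}_t'\bm x_t(i)+\alpha_tw_t(i),
\qquad\text{where } w_t(i)=\|\bm x_t(i)\|_{\bm V_{t-1}^{-1}} .
\]

\noindent\textbf{The guarantee.}
Fix $\delta\in(0,1)$ and write $D_t=d\log\big(1+tk/(d\lambda)\big)$.

\begin{theorem}\label{thm:main}
Suppose that all scores lie in $[0,1]$, and that
$\alpha_t\ge\big(\lambda S^2+\frac14D_t+\frac12\log\frac1\delta\big)^{1/2}$ for all $t$.
With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:main}
\sum_{t=1}^T\Reg_t^\alpha\le2C\alpha_T\sqrt{(1+\ell/\lambda)\,TD_T}\,.
\end{equation}
\end{theorem}

Two confidence radii occur in~\cite[Theorem~1]{perera}, namely
\[
\beta_t=\sqrt\lambda S+\sqrt{D_t+2\log(1/\delta)},\qquad
\gamma_t=\sqrt\lambda S+\sqrt{d\log\big((1+tk/\lambda)/\delta\big)} .
\]
Both are admissible boosts in Theorem~\ref{thm:main}. The analysis there also assumes
$\lambda\ge\ell$, through~\cite[Lemma~3]{perera}. In that case we obtain the following.

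\begin{corollary}\label{cor}
Let $\lambda\ge\ell$, let the scores lie in $[0,1]$, and take either
$\alpha_t=\beta_t$ for all $t$ or $\alpha_t=\gamma_t$ for all $t$. With probability at
least $1-\delta$, we have $\sum_{t\le T}\Reg_t^\alpha\le C\alpha_T\sqrt{8TD_T}$ for all
$T\ge1$.
\end{corollary}

\begin{remark}\label{rem}
The printed theorem pairs the boost $\gamma_t$ with the bound $C\beta_T\sqrt{64TD_T}$.
Corollary~\ref{cor} gives this pairing too whenever $\gamma_T\le\sqrt8\beta_T$. That
holds for all large $T$, as $\gamma_T/\beta_T\to1$. It holds for every $T$ when
$d\le8$, as $\gamma_T\le\sqrt d\beta_T$ by Bernoulli's inequality. In general the
pairing is false (Example~\ref{ex:radii}).
\end{remark}

\section{Regret Analysis, One Score at a Time}\label{sec:proof}
We use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's lemma}~\cite{hoeffding}. If $y\in[0,1]$ has mean $\mu$, then
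$\E e^{c(y-\mu)}\le e^{c^2/8}$ for all real $c$.
\item \emph{Ville's inequality}~\cite{ville}. A non-negative supermartingale that starts
at $1$ stays below $1/\delta$ forever with probability at least $1-\delta$.
\end{itemize}

\noindent\textbf{A single observation.}
List the observed context--score pairs in order as $(\bm z_n,y_n)$, $n\ge1$, padding
every round to length $k$ with pairs $(\bm 0,0)$. Define
\[
\bm W_n=\lambda\bm I+\sum_{m\le n}\bm z_m\bm z_m',\qquad
\bm\phi_n=\bm W_n^{-1}\sum_{m\le n}y_m\bm z_m,\qquad
Z_n=\|\bm\phi_n-\ts\|_{\bm W_n}^2 .
\]
Thus $\bm W_{tk}=\bm V_t$, $\bm\phi_{tk}=\hat{\bm\theta}_{t+1}$ and
$Z_0\le\lambda S^2$. Observation $n$ has a \emph{mean}, a \emph{prediction} and a
\emph{leverage},
\[
\mu_n=\bm z_n'\ts,\qquad p_n=\bm z_n'\bm\phi_{n-1},\qquad
q_n=\bm z_n'\bm W_n^{-1}\bm z_n .
\]
Let $\F_{n-1}$ record everything that precedes $y_n$, including $\bm z_n$. These three
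numbers are $\F_{n-1}$-measurable, and $\E[y_n\mid\F_{n-1}]=\mu_n$. Within proofs we
drop the subscript $n$ from $\bm z,y,\mu,p,q$.

\begin{lemma}\label{lem:step}
For every $n\ge1$,
\[
1-q_n=\frac{\det\bm W_{n-1}}{\det\bm W_n}
\qquad\text{and}\qquad
Z_n-Z_{n-1}=(y_n-\mu_n)^2-(1-q_n)(y_n-p_n)^2 .
\]
\end{lemma}
\begin{proof}
We have $\bm W_n^{-1}\bm W_{n-1}=\bm I-\bm W_n^{-1}\bm z\bm z'$. The subtracted matrix
has rank at most one and trace $q$, so the determinant is $1-q$.

Next, $\bm W_n\bm\phi_n=\bm W_{n-1}\bm\phi_{n-1}+y\bm z=\bm W_n\bm\phi_{n-1}+(y-p)\bm z$.
Hence $\bm\phi_n-\ts=(\bm\phi_{n-1}-\ts)+(y-p)\bm W_n^{-1}\bm z$. Taking squared
$\bm W_n$-norms gives
\[
Z_n=Z_{n-1}+(p-\mu)^2+2(p-\mu)(y-p)+q(y-p)^2,
\]
and completing the square gives the second identity.
\end{proof}

In particular $0\le q_n<1$. Telescoping, and then applying the AM--GM inequality to the
eigenvalues of $\bm V_t$, bounds the total leverage:
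\begin{equation}\label{eq:lev}
\sum_{n\le tk}q_n\le\sum_{n\le tk}\log\frac1{1-q_n}
=\log\det\frac{\bm V_t}{\lambda}\le d\log\frac{\Tr\bm V_t}{d\lambda}\le D_t .
\end{equation}

\noindent\textbf{Leverage bounds the error.}
The next lemma takes the place of the self-normalised inequality.

\begin{lemma}\label{lem:conf}
If the scores lie in $[0,1]$, then with probability at least $1-\delta$,
\[
Z_n\le\lambda S^2+\tfrac14\sum_{m\le n}q_m+\tfrac12\log(1/\delta)
\qquad\text{for all }n\ge0 .
\]
\end{lemma}
\begin{proof}
Shrink the prediction towards $\frac12$ by setting $h=(1-q)p+q/2$. By convexity of the
square,
\[
(y-h)^2\le(1-q)(y-p)^2+q(y-\tfrac12)^2\le(1-q)(y-p)^2+q/4 .
\]
With $a=h-\mu$, Lemma~\ref{lem:step} therefore gives
\[
Z_n-Z_{n-1}-q/4\le(y-\mu)^2-(y-h)^2=2a(y-\mu)-a^2 .
\]
As $a$ is $\F_{n-1}$-measurable, Hoeffding's lemma yields
$\E[e^{4a(y-\mu)-2a^2}\mid\F_{n-1}]\le1$. So
$\exp\big(2(Z_n-Z_0-\frac14\sum_{m\le n}q_m)\big)$ is a supermartingale that starts at
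$1$. Apply Ville's inequality.
\end{proof}

\noindent\textbf{Leverage bounds the exploration.}
The contexts played in one round have total squared norm at most $\ell$. So if
observation $n$ belongs to round $t$, then
$\bm W_n\preceq\bm V_{t-1}+\ell\bm I\preceq(1+\ell/\lambda)\bm V_{t-1}$. Inversion
reverses the order, whence $\bm z_n'\bm V_{t-1}^{-1}\bm z_n\le(1+\ell/\lambda)q_n$.
Summing and using~\eqref{eq:lev},
\begin{equation}\label{eq:width}
\sum_{t\le T}\sum_{i\in s_t}w_t(i)^2\le(1+\ell/\lambda)D_T .
\end{equation}

\noindent\textbf{Optimism.}
It remains to combine the two bounds in the usual way.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:conf}, inequality~\eqref{eq:lev} gives
$\|\hat{\bm\theta}_t-\ts\|^2_{\bm V_{t-1}}=Z_{(t-1)k}\le\alpha_t^2$ for all $t$. By
Cauchy--Schwarz, $|(\hat{\bm\theta}_t-\ts)'\bm x_t(i)|\le\alpha_tw_t(i)$, so every arm
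satisfies $0\le\hat r_t(i)-r_t^\star(i)\le2\alpha_tw_t(i)$. Monotonicity and the oracle
guarantee give
\[
\alpha\max_{s\in\mathcal S_t}g(s,\bm r_t^\star,\bm X_t)
\le\alpha\max_{s\in\mathcal S_t}g(s,\hat{\bm r}_t,\bm X_t)
\le g(s_t,\hat{\bm r}_t,\bm X_t).
\]
For $t\le T$ the Lipschitz condition now yields
\[
\Reg_t^\alpha\le g(s_t,\hat{\bm r}_t,\bm X_t)-g(s_t,\bm r^\star_t,\bm X_t)
\le2C\alpha_T\Big(\sum_{i\in s_t}w_t(i)^2\Big)^{1/2}.
\]
Sum over $t\le T$, and apply Cauchy--Schwarz and~\eqref{eq:width}.
\end{proof}

\section{Regret Analysis with Structured Rewards}\label{sec:structured}
In the structured setting of~\cite[Section~5]{perera}, the $d$ coordinates are split
into $n_f$ fixed non-empty blocks. Let $\bar{\bm x}_{t,f}(i)$ agree with $\bm x_t(i)$ on
block $f$ and vanish elsewhere. Playing arm $i$ reveals the components
$\bar r_{t,f}(i)=\ts'\bar{\bm x}_{t,f}(i)+\varepsilon_{t,f}(i)$ for $f\in[n_f]$. These
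need not be bounded. Instead, given everything before it, each noise term satisfies
$\E e^{c\varepsilon}\le e^{c^2\sigma^2/2}$ for all real $c$, where
$\sigma=R/\sqrt{n_f}>0$. The \emph{focused update} enters each pair
$(\bar{\bm x}_{t,f}(i),\bar r_{t,f}(i))$ into $\bm V_t$ and $\bm b_t$ as a separate
observation. The rest of the algorithm is unchanged.

\begin{theorem}\label{thm:structured}
Under focused updates, suppose that
$\alpha_t\ge\big(\lambda S^2+\sigma^2(D_t+2\log\frac1\delta)\big)^{1/2}$ for all $t$.
With probability at least $1-\delta$, the bound~\eqref{eq:main} holds for all $T\ge1$.
\end{theorem}
\begin{proof}
List the component pairs as $(\bm z_n,y_n)$, padding rounds to length $kn_f$.
Lemma~\ref{lem:step} is algebraic and still applies. The vectors of one round still have
total squared norm at most $\ell$, so~\eqref{eq:lev} holds with sums over $n\le tkn_f$.
Since $\bm V_{t-1}$ is block diagonal,
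$w_t(i)^2=\sum_f\|\bar{\bm x}_{t,f}(i)\|^2_{\bm V_{t-1}^{-1}}$, and~\eqref{eq:width}
follows as before.

Only Lemma~\ref{lem:conf} needs replacing. Instead of shrinking the prediction, perturb
it: let $\E_h$ denote the average over $h\sim N\big(p,\sigma^2q/(1-q)\big)$. The
convolution of this law with $N(0,\sigma^2)$ is $N\big(p,\sigma^2/(1-q)\big)$. Comparing
densities at $y$ gives
\[
\E_h\,e^{-(y-h)^2/(2\sigma^2)}=\sqrt{1-q}\;e^{-(1-q)(y-p)^2/(2\sigma^2)} .
\]
With $a=h-\mu$, Lemma~\ref{lem:step} turns this into
\[
\sqrt{1-q}\;e^{(Z_n-Z_{n-1})/(2\sigma^2)}=\E_h\,e^{(2a(y-\mu)-a^2)/(2\sigma^2)} .
\]
By the noise condition and Tonelli's theorem, the right side has conditional mean at
most $1$ given $\F_{n-1}$. Hence $e^{(Z_n-Z_0)/(2\sigma^2)}\det(\bm W_n/\lambda)^{-1/2}$
is a supermartingale that starts at $1$. By Ville's inequality, with probability at
least $1-\delta$,
\[
Z_n\le\lambda S^2+\sigma^2\big(\log\det(\bm W_n/\lambda)+2\log(1/\delta)\big)
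\qquad\text{for all }n .
\]
With~\eqref{eq:lev} this gives $\|\hat{\bm\theta}_t-\ts\|_{\bm V_{t-1}}\le\alpha_t$ for
all $t$, and the proof of Theorem~\ref{thm:main} applies from there.
\end{proof}

For $n_f\ge2$ we have $d\ge2$, so the boost
$\alpha_t=\sigma\sqrt{d\log((1+tk/\lambda)/\delta)}+\sqrt\lambda S$ of~\cite{perera} is
admissible. With $\lambda\ge\ell$ it gives
\begin{equation}\label{eq:structured}
\sum_{t=1}^T\Reg_t^\alpha\le C\sqrt{8TD_T}
\left(\frac R{\sqrt{n_f}}\sqrt{d\log\frac{1+Tk/\lambda}\delta}+\sqrt\lambda S\right).
\end{equation}
This is the bound that Lemmas~1 and~2 of~\cite{perera} lead to. The final display there
also multiplies $\sqrt\lambda S$ by $R/\sqrt{n_f}$. That version follows
from~\eqref{eq:structured} when $R\ge\sqrt{n_f}$, but it fails for small $R$
(Example~\ref{ex:first}).

\section{Related Work}
\textbf{Analyses of C$^2$UCB.}
The algorithm and the optimism step are from Qin et al.~\cite{qin}. Oetomo et
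al.~\cite{oetomo} corrected the block determinant step. Takemura et al.~\cite{takemura}
sharpened the dependence on $d$ and $\ell$ for additive rewards, by treating arms of
large width separately.

\smallskip\noindent\textbf{Confidence ellipsoids.}
Dani, Hayes and Kakade~\cite{dani} already tracked $Z_n$ by a one-step recursion. They
controlled it with Freedman's inequality, and the resulting radius has an extra
logarithmic factor, so it does not justify the boosts $\beta_t$ and $\gamma_t$. The
standard radius~\cite{aps} comes from the method of mixtures~\cite{pena}. Flynn et
al.~\cite{flynn} used mixtures to bring $\lambda S^2$ under the square root. The Gaussian
average in Section~\ref{sec:structured} is that method applied to one observation at a
time, and the confidence bound it yields is not new.

\smallskip\noindent\textbf{Online regression.}
The error identity in Lemma~\ref{lem:step} is the classical update of recursive least
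squares. The shrunken prediction $h$ is the Vovk--Azoury--Warmuth
forecast~\cite{vovk,azoury}, with $1/2$ as the provisional label. Turning a forecaster's
regret into a confidence bound is an established idea~\cite{conversion,rakhlin,clerico}.
Closest to Lemma~\ref{lem:conf} is the work of Chen, Qian, Rakhlin and
Zhivotovskiy~\cite{chen}. They derive self-normalised inequalities from a deterministic
regression bound and an exponential supermartingale, and relate them to the same
forecaster. Our observation is that for bounded scores this reduction, applied directly
to $Z_n$, collapses to one use of convexity and loses nothing in the constants.

\smallskip\noindent\textbf{Elliptical potentials.}
Inequality~\eqref{eq:lev} is classical; see~\cite[Section~11.7]{cbl}. The matrix
comparison behind~\eqref{eq:width} appears, for one arm per round,
in~\cite[Lemma~1]{carpentier}.

\section{Discussion}
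\textbf{What has been removed?}
The shortest earlier proof that we know combines~\cite{aps} with~\cite{qin,oetomo}. To
bound the error, it separates bias from noise, builds a supermartingale for every
direction in $\mathbb R^d$, mixes these against a Gaussian, evaluates the
$d$-dimensional integral and applies a maximal inequality. Here the maximal inequality
is applied after expanding one square and using convexity. To bound exploration, the
earlier proof needs a block determinant identity, the inequality
$\det(\bm I+\bm A)\ge1+\Tr\bm A$ for $\bm A\succeq\bm 0$, and $u\le2\log(1+u)$ on
$[0,1]$. Here one matrix comparison reduces exploration to the sum~\eqref{eq:lev}, which
has already been used for the error. The optimism step and the AM--GM inequality are
common to both proofs.

\smallskip\noindent\textbf{Is anything lost?}
Scores in $[0,1]$ are $\frac12$-subgaussian, for which~\cite{aps} gives the radius
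$\sqrt\lambda S+\frac12\big(\log\det(\bm W_n/\lambda)+2\log\frac1\delta\big)^{1/2}$.
Since $\sum_{m\le n}q_m\le\log\det(\bm W_n/\lambda)$, the radius of
Lemma~\ref{lem:conf} is never larger. Boundedness is used in that lemma alone, and it is
a hypothesis of the original theorem.

\section{Conclusions}
The regret bound of C$^2$UCB follows from a rank-one update, convexity of the square and
one scalar supermartingale. The total leverage of the observations bounds both the
estimation error and the exploration, and neither super arms nor focused updates call
for determinant inequalities of their own.

\appendix
\section{Why the Printed Statements Need Correcting}\label{app}
Nothing above depends on this appendix. Both examples use noiseless scores in $\{0,1\}$
and an exact oracle, with $\alpha=C=S=1$. We write $\bm e_j$ for the standard basis
vectors.

\begin{example}[The boost $\gamma_t$ does not give the bound $C\beta_T\sqrt{64TD_T}$]
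\label{ex:radii}
Take $d=10^8$, $T=d^3/4$, $\delta=e^{-d}$, $k=\lambda=2$ and $\ts=\bm e_1$. The super
arms are $\{1\}$ and $\{2\}$, and $g$ is the score of the arm played. Arm~1 always has
context $\bm e_1$, while the context of arm~2 cycles through $\bm e_2,\dots,\bm e_d$.
Every play of arm~2 costs regret $1$.

All $\bm V_t$ are diagonal. In a round $t\le T$, the entry of $\bm V_{t-1}$ for the
context of arm~2 is at most $2+T/(d-1)\le2T/d$, so
$\hat r_t(2)\ge\gamma_t\sqrt{d/(2T)}$. Once arm~1 has been played $T/2$ times,
$\hat r_t(1)<1+\gamma_t\sqrt{2/T}$. From then on, since $\gamma_t\ge d$ and
$\sqrt{d/2}-\sqrt2\ge\sqrt d/2$,
\[
\hat r_t(2)-\hat r_t(1)>\frac{d\sqrt d}{2\sqrt T}-1=0 .
\]
So arm~1 is played at most $T/2$ times, and the regret is at least
$d^3/8=1250\,d^{5/2}$ with certainty. On the other hand
$D_T=d\log(1+d^2/4)<36d$ and $\beta_T<\sqrt2+\sqrt{38d}<7\sqrt d$, so that
$\beta_T\sqrt{64TD_T}<168\,d^{5/2}$.
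\end{example}

\begin{example}[The first round]\label{ex:first}
Take $d=2$, $k=2\ell$, $T=1$, $\delta=\frac12$, $\ts=\bm e_2$ and
$g(s,\bm r,\bm X)=\ell^{-1/2}\sum_{i\in s}r(i)$. There are two super arms: the first
consists of $\ell$ arms with context $\bm e_1$, and the second of $\ell$ arms with
context $\bm e_2$. All optimistic scores are equal, so the oracle may return the first,
at regret $\sqrt\ell$.

For $\lambda=1$ the bound $C\beta_1\sqrt{64D_1}$ is $O(\log\ell)$. Hence some condition
such as $\lambda\ge\ell$ is needed in Corollary~\ref{cor}. Now take $\lambda=\ell$ and
$n_f=2$. Noiseless components satisfy the noise condition for every $R>0$, while the
regret stays at $\sqrt\ell$. Hence the factor $R/\sqrt{n_f}$ cannot multiply the whole
of~\eqref{eq:structured}.
\end{example}

\end{document}
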